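# On the Worst-Case Length of Exchange Algorithms for Experiment Selection with Two or Three Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times a selection of $k$ out of $n$ experiments can be improved by exchanging one experiment for another. Wang, Yu and Singh (2017) remarked that this number could in theory be as large as $\binom nk$. We show that it can be $\binom nk^{1-o(1)}$ with only three regressors, for both A- and D-optimality. The bound holds for every rule for choosing exchanges, and the search may start from the output of their relaxation-based greedy algorithm. Predicting where the search ends is PSPACE-complete. For Fedorov's best-exchange rule we prove an exponential lower bound with two regressors, which is the smallest possible dimension.

## 1. Introduction

Consider the linear model $y=X\beta_0+\varepsilon$ with a known pool of design points $x_1,\dots,x_n\in\mathbb R^p$, of which only $k$ may be measured. The accuracy of least squares on a subset $S$ is governed by $M(S)=\sum_{i\in S}x_ix_i^\top$. The two standard criteria to be minimized are
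$$F_A=\operatorname{tr}M^{-1},\qquad F_D=-\log\det M .$$
The classical method is the exchange algorithm of Fedorov (1972). It replaces a selected point by an unselected one for as long as this improves the criterion.

Wang, Yu and Singh (2017) proposed a polynomial-time alternative: solve a convex relaxation, then greedily remove points from the support of its solution. In their experiments this matches the quality of the exchange algorithm. They note that the latter is not known to stop after polynomially many exchanges, and their Appendix C suggests that the number could reach $\binom nk$. No example is given. There are three natural situations in which one might hope for a much better bound.

**Example 1 (Few regressors).** For $p=3$ the whole subset enters the criterion through six numbers, and the criterion is convex in them. In the analogous problem of balancing two machines, every sequence of improving swaps has length $O(n^4)$ (Rohwedder et al., 2024).

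**Example 2 (A good starting design).** One can use exchanges only to polish a rounded solution of the relaxation. Current software does this, with the expectation of shorter runs (Chau et al., 2026).

**Example 3 (A better choice of exchange).** One need not take the best exchange at each step, and other rules are in common use (Cook and Nachtsheim, 1980).

We show that the three together give almost nothing in the worst case. There are pools in $\mathbb R^3$ on which every sequence of improving exchanges from the output of Wang, Yu and Singh needs $(cn/k)^{k-5}$ steps to reach a local optimum, where $c>0$ is an absolute constant. The trivial upper bound is $\binom nk\le(en/k)^k$. A second construction shows that Fedorov's own rule takes exponential time already in $\mathbb R^2$.

## 2. Problem formulation and background

Throughout, $F$ is either $F_A$ or $F_D$, with $F=+\infty$ on singular matrices. The pools we construct depend on which criterion is used. Selection is without replacement.

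**Definition 1 (runs).** A *design* is a set $S\subseteq[n]$ of size $k$, and $F(S)=F(M(S))$. An *exchange* replaces one element of $S$ by one element outside $S$. It is *improving* if it strictly decreases $F$. A *run* is a sequence of improving exchanges that continues until none exists. *Fedorov's rule* always takes the exchange that decreases $F$ most, with ties broken lexicographically.

The *greedy design* of Wang, Yu and Singh is obtained from a solution of
$$\pi^*\in\arg\min\Big\{F\Big(\sum_i\pi_ix_ix_i^\top\Big):\ 0\le\pi_i\le1,\ \sum_i\pi_i\le k\Big\}.\tag{1}$$
Starting from the support of $\pi^*$, one repeatedly deletes the point whose removal increases $F$ least, until $k$ points remain. They state the algorithm for $F_A$, and we use the same definition for $F_D$.

**Table 1.** Worst-case length of a run.

| $p$ | Rule | Start | Length | Source |
|---|---|---|---|---|
| any | any | any | $<\binom nk$ | trivial |
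| 1 | Fedorov | any | $\le\min(k,n-k)$ | Fact 1 |
| 2 | Fedorov | specified | $\ge2^{\lfloor\min(k-1,\,n-k)/5\rfloor}$ | Theorem 2 |
| 3 | every rule | greedy design | $\ge(cn/k)^{k-5}$ | Theorem 1 |

### 2.1 Related work

The approximation guarantees of Wang, Yu and Singh were improved by Allen-Zhu et al. (2021) and Nikolov et al. (2022). Madan et al. (2019) and Lau and Zhou (2022) analyzed the exchange algorithm itself. They prove approximation guarantees, exhibit bad local optima, and obtain polynomial running times for versions that stop when progress becomes small. These results do not bound the length of a complete run. We know of no earlier superpolynomial lower bound for A- or D-optimal exchange, in any dimension.

Exponential runs and PSPACE-completeness are classical for other local search problems (Schäffer and Yannakakis, 1991). Explicit long runs are known for general binary quadratics (Papp, 2016) and for steepest ascent on problems of bounded treewidth (Cohen et al., 2020). The closest geometric results have one of three limitations.

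- For single-swap clustering (Brauer, 2016) and for flips in 2-means (Manthey et al., 2024), the lower bounds cover every rule, but the dimension is unbounded.
- Vattani (2011) proves that Lloyd's method is exponential in the plane, but the number of clusters grows. The state of the algorithm is therefore still high-dimensional.
- Rohwedder et al. (2024) give exponential runs with two machines, but each step moves three jobs and the steps are chosen adversarially.

Our proofs borrow the counter machines of Minsky (1967), and the empty discs and power functions of Gabriel and Sokal (1969) and Aurenhammer (1987). The picture of a walker passing through gadgets with memory comes from motion planning (Demaine et al., 2018). Resetting smaller gadgets by larger ones, as in Section 3.3, is a standard device used for instance by Vattani.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. The symbol $O_B(\cdot)$ also hides a factor $B^{O(1)}$. We put $\theta=2$ for $F_A$ and $\theta=1$ for $F_D$, so that $\partial F/\partial\pi_i=-x_i^\top M^{-\theta}x_i$ in both cases.

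## 3. Methods and main results

Both constructions work near a multiple of the identity matrix, where $F$ is close to a quadratic. The lemmas are proved in Section 5.

### 3.1 A planar quadratic model

**Definition 2 (planar instance).** A *planar instance* consists of $m$ disjoint groups of items. Item $a$ has a vector $v_a\in\mathbb R^2$ and a cost $c_a\in\mathbb R$. A *selection* $\sigma$ contains one item from each group, and its *energy* is
$$E(\sigma)=\Big|\sum_{a\in\sigma}v_a\Big|^2+\sum_{a\in\sigma}c_a .$$
A *move* replaces an item by another item of the same group. The instance is *$B$-bounded* if it has at most $B$ items and all $|v_a|,|c_a|\le B$. A selection $\sigma_0$ is *initial* if its items have cost $0$, all other items have cost at least $1/B$, and $|\sum_{a\in\sigma_0}v_a|\ge1/2$.

**Lemma 1.** *Take a $B$-bounded planar instance with $m\ge2$ groups, $n-3$ items and an initial selection $\sigma_0$. Put $k=m+2$. There is a pool $X\in\mathbb Z^{n\times3}$ with $O(\log B)$-bit entries, consisting of one row per item, two anchor rows and one row $\dagger$, with the following properties. Let $S(\sigma)$ consist of the anchors and the rows of $\sigma$.*

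1. *For some $\alpha$ and $\beta>0$, every selection satisfies $|F(S(\sigma))-\alpha-\beta E(\sigma)|\le\beta/(10B)$. Moreover, $M(S(\sigma))$ has condition number at most $2$.*
2. *Every exchange from $S(\sigma)$ that is not a move increases $F$.*
3. *Every solution of (1) has support $S(\sigma_0)\cup\{\dagger\}$, and the greedy design is $S(\sigma_0)$.*

*These properties persist under small perturbations of $X$. The pool is computable in polynomial time from $O(\log B)$-bit approximations of the data.*

### 3.2 Three regressors: every exchange rule

**Theorem 1.** *There is $c>0$ such that for all $k\ge6$ and $n\ge2k/c$ there is a pool $X\in\mathbb Z^{n\times3}$, with $O(k\log n)$-bit entries, for which:*

1. *every run from the greedy design has at least $(cn/k)^{k-5}$ exchanges;*
2. *every solution of (1) has exactly $k+1$ nonzero weights;*
3. *every design on such a run has an information matrix of condition number at most $2$.*

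*The same holds for all pools sufficiently close to $X$.*

The worst-case length is therefore $\binom nk^{1-o(1)}$ whenever $k\to\infty$ and $n/k\to\infty$. For fixed $k$ its order lies between $n^{k-5}$ and $n^k$. Since the bad pools form an open set, the general-position assumption of Wang, Yu and Singh does not exclude them.

The proof makes the exchange algorithm execute a program.

**Definition 3 (admissible program).** A *program* has registers $1,\dots,r$, initially zero. Register $i$ takes values in $\{0,\dots,N_i\}$. The flow chart is a directed graph with one start node, from which all nodes are reachable, and one stop node. Each of these has a single incident arc. The other nodes are of three kinds.

- $\mathrm{inc}_0(i)$ and $\mathrm{inc}_1(i)$ add one to register $i$. They have one entry and one exit.
- $\mathrm{dec}(i)$ subtracts one from register $i$. It has one entry and two exits, *zero* and *positive*, chosen according to the new value.
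- A *join* has two entries and one exit.

The program is *admissible with size $\Lambda$ and weight $W$* if the following hold.

- **(P1)** Its execution reaches the stop node and keeps all registers in range. It executes $\mathrm{inc}_0(i)$ only when register $i$ is zero, and $\mathrm{inc}_1(i)$ only when it is positive.
- **(P2)** The flow chart is drawn in the square lattice, with arcs as internally disjoint lattice paths. At each dec node the entry, zero exit and positive exit occur in clockwise order. The total arc length plus $\sum_iN_i$ is at most $\Lambda$.
- **(P3)** There are integers $1\le w_i\le W$ such that every directed cycle has negative total weight, where an increment of register $i$ weighs $w_i$ and a decrement weighs $-w_i$.

**Lemma 2.** *Take an admissible program and $n\ge C\Lambda$. There is a $B$-bounded planar instance with $B=(nW)^{O(1)}$, with $r+3$ groups, $n-3$ items and an initial selection $\sigma_0$. There are sets of selections $\mathcal L_0=\{\sigma_0\},\mathcal L_1,\dots,\mathcal L_T=\{\sigma_{\rm end}\}$ and $\mathcal L_{T+1}=\emptyset$, where $T$ is at least the number of instructions executed, such that:*

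1. *every move from $\mathcal L_j$ either increases $E$ by at least $1/B$ or leads to $\mathcal L_j\cup\mathcal L_{j+1}$;*
2. *for $j<T$, every selection in $\mathcal L_j$ has a move that decreases $E$ by at least $1/B$;*
3. *for each register and each value, a specified item lies in $\sigma_{\rm end}$ exactly when the register ends with that value.*

*Given the drawing and the weights, the instance can be computed to $O(\log B)$ bits in polynomial time.*

Apply Lemma 1 to this instance. Along a run from the greedy design, each exchange raises the index $j$ by at most one, and the run cannot stop before $j=T$. Hence
$$\text{every run from the greedy design has at least $T$ exchanges and ends at }S(\sigma_{\rm end}).\tag{2}$$

**Proof of Theorem 1.** Let $r=k-5$ and $N_i=N=\lceil cn/k\rceil$. Let $Q_0$ be the empty program, and define
$$Q_i:\qquad \mathrm{inc}_0(i);\quad N-1\text{ copies of }\mathrm{inc}_1(i);\quad \text{join}_i;\quad Q_{i-1};\quad \mathrm{dec}(i).$$
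The positive exit of $\mathrm{dec}(i)$ returns to $\text{join}_i$, and the zero exit leaves $Q_i$. Then $Q_r$ satisfies (P1) and executes $\mathrm{dec}(1)$ exactly $N^r$ times.

For (P2), place the increments and joins in program order on the line of height $1$, heading east. Return west along the line of height $0$, with $\mathrm{dec}(i)$ directly below $\text{join}_i$. Each dec node is entered from the east, has its zero exit to the west, and has its positive exit to the north. This order is clockwise, and $\Lambda=O(rN)$.

For (P3), let $\nu$ be the number of nodes and put $w_i=\nu^i$. Every cycle uses a return arc. Given a simple cycle, let $i$ be the largest index of a return arc on it. The cycle contains $\mathrm{dec}(i)$, and all its increments lie in $Q_{i-1}$. Its weight is therefore less than $-\nu^i+\nu\cdot\nu^{i-1}=0$.

For small $c$ we have $n\ge C\Lambda$, and $\log B=O(k\log n)$. The designs have $(r+3)+2=k$ rows. The theorem follows from (2) and Lemma 1. ∎

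### 3.3 Two regressors: Fedorov's rule

**Fact 1.** *For $p=1$, Fedorov's rule makes at most $\min(k,n-k)$ exchanges.*

Indeed, it exchanges a smallest selected $x_i^2$ for a largest unselected one. A row that enters never leaves, and a row that leaves never returns. One more dimension changes this completely.

**Theorem 2.** *Suppose $r=\lfloor\min(k-1,n-k)/5\rfloor\ge1$. There are a pool $X\in\mathbb Z^{n\times2}$ with $O(r+\log n)$-bit entries and a design from which Fedorov's rule makes at least $2^r$ exchanges. The best exchange is unique at each of these steps.*

The proof uses groups with two items. A *switch system* has states $s\in\{0,1\}^m$ and energy
$$E(s)=|x(s)|^2+\sum_jc_js_j,\qquad x(s)=z+\sum_js_j\Delta_j\in\mathbb R^2 .$$
Steepest descent flips the switch that lowers $E$ most. Put
$$d_1=(9,-4),\quad d_2=(3,2),\quad d_3=(1,4),\quad d_4=(1,-7),\quad d_5=(9,7).$$

**Lemma 3.** *There is a constant $R$ such that, for every $r\ge1$, some switch system with vectors $R^jd_h$ ($1\le j\le r$, $1\le h\le5$) and data of magnitude $2^{O(r)}$ has a steepest descent of length at least $2^r$. Each of its flips gives an energy lower, by at least $1/r^2$, than the current energy and than the energy after any other flip.*

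Theorem 2 is deduced from this lemma in Section 5.4.

### 3.4 Extensions

#### 3.4.1 Predicting the outcome

One might try to compute the end of a long run without following it. This is intractable as well.

**Theorem 3.** *Given $X\in\mathbb Z^{n\times3}$, a design $S_0$ and a row $j$, it is PSPACE-complete to decide whether $j$ belongs to the design that Fedorov's rule reaches from $S_0$. Hardness holds even when $S_0$ is the greedy design and all runs from $S_0$ end at the same design.*

**Proof.** The run can be simulated in polynomial space. For hardness, we are given a circuit $G:\{0,1\}^d\to\{0,1\}^d$, a string $\zeta$ and a unary integer $r$, and must find the first bit of the iterate $G^{2^r}(\zeta)$. This is PSPACE-hard, because $G$ can be the transition map of a polynomial-space Turing machine, with halting configurations fixed.

Store each input and gate value $b$ as $1+b$ in a register of capacity $2$. Two operations suffice.

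- *Branching on bit $i$.* Execute $\mathrm{dec}(i)$. Begin the zero branch with $\mathrm{inc}_0(i)$ and the positive branch with $\mathrm{inc}_1(i)$, which restores the register. Join the branches at their ends.
- *Setting bit $i$ to a constant.* Execute $\mathrm{dec}(i)$, apply $\mathrm{inc}_0(i)$ on the zero exit only, and join. Then apply $\mathrm{inc}_1(i)$ if the constant is $1$.

These give an acyclic program $Q_0$ of polynomial size that evaluates the gates and copies the outputs to the inputs. Draw it from west to east at heights at least $1$, with each zero branch above its positive branch. This respects (P2).

Use this $Q_0$ in the proof of Theorem 1, with $N=2$ and $r$ further registers for the loops. Precede $Q_r$ by increments that store $\zeta$ and initialize the gate registers. Give all bit registers weight $1$. Since $Q_0$ is acyclic, the proof of (P3) is unchanged. The program applies $G$ exactly $2^r$ times. By (2) and Lemma 2(3), the answer is determined by whether one specified row lies in the final design. ∎

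#### 3.4.2 Stopping at a tolerance

Suppose $p\le3$ and the entries are $b$-bit integers. Then $\operatorname{tr}M^{-1}$ and $\det M$ are ratios of integers of size $(n2^b)^{O(1)}$. Every improving exchange thus improves the relevant quantity by a factor of at least $1+(n2^b)^{-O(1)}$. Taking $n=10r+1$ and $k=5r+1$ in Theorem 2 gives the following.

**Corollary 1.** *There is $c>0$ such that for all small $\delta$ there are a pool of $O(\log(1/\delta))$ points in $\mathbb R^2$ and a design from which Fedorov's rule makes at least $\delta^{-c}$ exchanges. Each improves $\operatorname{tr}M^{-1}$, respectively $\det M$, by a factor of at least $1+\delta$.*

So stopping at relative tolerance $\delta$ does not give a running time polynomial in $n$ and $\log(1/\delta)$.

## 4. Discussion

### 4.1 Precision

The hard pools use long numbers, and the total improvement along a run is tiny. Our results concern the cost of reaching an exact local optimum. They do not say that the greedy design is poor or that typical runs are long.

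Long numbers cannot be avoided. Counting the possible criterion values in Section 3.4.2 shows that a run has at most $(n2^b)^{O(1)}$ steps. The bit length in Theorem 1 is therefore optimal up to a constant factor when $k$ is large and $n\ge k^2$.

### 4.2 Open questions

We do not know whether some rule gives polynomial runs for $p=2$, and our constructions do not cover uniformly random starting designs. Also, Theorem 3 concerns only the local optimum reachable from a given design.

**Question 1.** For fixed $p$, can some design with no improving exchange be found in polynomial time?

## 5. Proofs

### 5.1 Proof of Lemma 1

**Separating the groups.** For $a$ in group $i$ put $v'_a=v_a+3B^2(2i-m-1)(1,0)$. The shifts sum to zero over any selection, and $|v'_a|\le3B^3$. Let $s_0=\sum_{a\in\sigma_0}v_a$ and fix $a_1\in\sigma_0$. Add an item $\dagger$, belonging to no group, with
$$v'_\dagger=v'_{a_1}-Js_0,\qquad J=30B^3,\qquad c_\dagger=0 .$$
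Let $\Pi$ be the set of weightings of the items, including $\dagger$, with values in $[0,1]$ and total $m$. For $\pi\in\Pi$ put
$$s(\pi)=\sum_a\pi_av'_a,\qquad E(\pi)=|s(\pi)|^2+\sum_a\pi_ac_a .$$

A selection has $|s|\le B^2$ and $E\le2B^4$. If one of its items is replaced by an item of another group, then $|s|\ge6B^2-B^2$. If one is replaced by $\dagger$, then $|s|\ge15B^3-6B^3-B^2$. In both cases
$$|s|\ge5B^2\quad\text{and}\quad E\ge25B^4.\tag{3}$$

**The rows.** Let $\epsilon=B^{-C}$ with $C$ large. The anchors are $(0,\sqrt m,0)$ and $(0,0,\sqrt m)$. Item $a$ has the row
$$x_a=(1-\epsilon^2\gamma_a,\ \epsilon v'_a),\qquad 2\gamma_a=|v'_a|^2+\theta c_a/m .$$
All estimates below allow an error of $\epsilon^3$ in each entry. We may therefore round to dyadic rationals within $\epsilon^3/2$ and rescale to integers. This also gives stability under perturbation.

**Part 1.** Give the anchors weight $1$ and the items weights $\pi\in\Pi$. Then $M=m(I+Z)$, where
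$$mZ=\begin{pmatrix}-2\epsilon^2\sum_a\pi_a\gamma_a&\epsilon s^\top\\ \epsilon s&\epsilon^2\sum_a\pi_av'_av_a'^\top\end{pmatrix}+O_B(\epsilon^3).\tag{4}$$
In particular $Z=O_B(\epsilon)$, which bounds the condition number. Also
$$\operatorname{tr}Z=-\frac{\theta\epsilon^2}{m^2}\sum_a\pi_ac_a+O_B(\epsilon^3),\qquad \operatorname{tr}Z^2=\frac{2\epsilon^2}{m^2}|s|^2+O_B(\epsilon^3).$$
Up to additive constants, $mF_A$ and $F_D$ equal $-\operatorname{tr}Z+\frac\theta2\operatorname{tr}Z^2+O_B(\epsilon^3)$ with their respective $\theta$. Hence
$$F=\alpha+\beta\big(E(\pi)+O_B(\epsilon)\big),\qquad \alpha=F(mI),\quad \beta=\theta\epsilon^2/m^{\theta+1}.\tag{5}$$

**Part 2.** An exchange between items that is not a move increases $F$, by (3) and (5). An exchange that removes an anchor leaves one diagonal entry of $M$ of size $O_B(\epsilon^2)$, while the others are $O(m)$. It increases $F$ because $F_A\ge\sum_j1/M_{jj}$ and $F_D\ge-\sum_j\log M_{jj}$.

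**Part 3.** Take a solution of (1). Its total weight is $k$, since $F$ strictly decreases in each weight. Put $g_i=x_i^\top M^{-\theta}x_i$. Optimality implies
$$\pi_i<1\ \text{ and }\ \pi_j>0\quad\Longrightarrow\quad g_i\le g_j.\tag{6}$$

Let $\omega_2,\omega_3$ be the anchor weights. Then
$$M=\operatorname{diag}(m+2-\omega_2-\omega_3,\ m\omega_2,\ m\omega_3)+O_B(\epsilon).$$
We have $F(M)\le F(S(\sigma_0))=F(mI)+O_B(\epsilon^2)$. The two diagonal bounds from Part 2 then give $\omega_2,\omega_3\ge1/4$. It follows that each anchor has $g\ge m^{1-\theta}-O_B(\epsilon)$, and each item has $g\le m^{-\theta}+O_B(\epsilon)$. Since $m\ge2$, (6) forces $\omega_2=\omega_3=1$. The item weights $\pi$ therefore lie in $\Pi$.

Start from $\sigma_0$ and transfer weight $1/J$ from $a_1$ to $\dagger$. This gives a point of $\Pi$ with energy $0$. By (5) and optimality, $E(\pi)=O_B(\epsilon)$. Costs are nonnegative, so $|s(\pi)|=O_B(\epsilon^{1/2})$, and (4) gives $Z=O_B(\epsilon^{3/2})$. For every item, therefore,
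$$m^\theta g_a=|x_a|^2-\theta x_a^\top Zx_a+O_B(\epsilon^3)=1-\theta Z_{11}-\frac{\theta\epsilon^2}{m}c_a+O_B(\epsilon^{5/2}).$$
So the $m+1$ items of cost $0$ have strictly larger $g_a$ than all other items. One of them has weight below $1$. By (6), all other items have weight $0$.

The support is thus contained in $S(\sigma_0)\cup\{\dagger\}$. If it were a proper subset, then $\pi$ would be the indicator of $m$ items of $\sigma_0\cup\{\dagger\}$, and $|s(\pi)|\ge1/2$. This contradicts $|s(\pi)|=O_B(\epsilon^{1/2})$. The greedy algorithm now deletes one row, and by Part 2 that row is $\dagger$. ∎

### 5.2 Proof of Lemma 2

The sum of the vectors chosen from $r+2$ of the groups will be the position of a walker on a drawing of the flow chart. The last group chooses a disc, and leaving that disc costs energy. The disc permits only the next step of the program. Small differences in direction determine which register must make the step.

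**Steps.** For small $t$, let $\varphi$ be the small solution of $\cos\varphi+\sin\varphi=1+t$. Define the unit vectors
$$e(t)=(\cos\varphi,\sin\varphi),\qquad f(t)=(\sin\varphi,\cos\varphi).$$
Then $e(0)=(1,0)$, $f(0)=(0,1)$, and
$$e(t)+f(t)+e(-t)+f(-t)=(2,2).\tag{7}$$
Since $\varphi'(0)=1$, for small $t>t'$ we have $|e(t)-e(t')|\le2(t-t')$, and the second coordinate of $e(t)-e(t')$ is at least $(t-t')/2$.

Let $\eta=c_0/r$ for a small absolute constant $c_0$. Put $t_{i,1}=i\eta$ and $t_{i,0}=i\eta+\eta^3$.

**Registers and rails.** The group of register $i$ contains the points $-(2s,2s)$ for $0\le s\le N_i$, which represent its values. Join the point for $s+1$ to the point for $s$ by the four vectors in (7), in that order. Use $t=t_{i,0}$ if $s=0$ and $t=t_{i,1}$ otherwise. The group consists of the $4N_i+1$ vertices of this staircase.

Two further groups, the *rails*, consist of consecutive lattice points on the horizontal and vertical axes. Each contains all such points within distance $C_1\Lambda$ of the origin, for a large constant $C_1$. At the end of the construction we lengthen one rail so that there are exactly $n-3$ items.

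The *position* of a selection is the sum of its vectors from these $r+2$ groups. A *step* is the difference between two consecutive points of one group, in either order. The following facts are immediate.

- Each step is a unit vector and occurs in exactly one group, its *owner*.
- Distinct steps are at least $\eta^3/2$ apart. They are at least $\eta/4$ apart unless one arises from the other by interchanging $t_{i,0}$ and $t_{i,1}$.
- The displacement of any move in these groups is within $O(c_0)$ of a nonzero lattice point. It is either a step or has length at least $1.3$.

**The track.** Represent $\mathrm{inc}_b(i)$ by a path with steps $-f(-t),-e(-t),-f(t),-e(t)$, where $t=t_{i,b}$. Represent $\mathrm{dec}(i)$ by two paths from a common vertex, called a *fork*:
$$\begin{aligned}
\text{zero}:&\quad e(t),\ (0,1),\ f(t),\ e(-t),\ f(-t), && t=t_{i,0};\\
\text{positive}:&\quad e(t),\ (0,-1),\ (1,0),\ f(t),\ e(-t),\ f(-t), && t=t_{i,1}.
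\end{aligned}$$
With the fork at the origin, their subsequent vertices lie within $O(c_0)$ of
$$(1,0),(1,1),(1,2),(2,2),(2,3)\quad\text{and}\quad(1,0),(1,-1),(2,-1),(2,0),(3,0),(3,1).$$
Call the two vertices near $(1,0)$ *twins*. The twin on the zero path is higher by at least $\eta^3/2$. By (7), every gadget that starts at a lattice point ends at lattice points.

The entry, zero exit and positive exit of this gadget can be led out to the west, north and east. This is the clockwise order in (P2). Magnify the drawing by a large constant, replace each inc and dec node by its gadget, and reconnect the arcs by disjoint lattice paths in a box around the gadget. This is possible because the cyclic orders agree. There are finitely many local patterns, so one magnification suffices. Put the start node at the origin.

The result is a directed graph, the *track*, with $K=O(\Lambda)$ vertices. Its edges are steps. Each vertex lies within $O(c_0)$ of a lattice point, and only twins share a lattice point.

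**Discs.** For each vertex $q$ other than the stop vertex, let $C_q$ consist of $q$ and its out-neighbours. Take the smallest circle through $C_q$, with centre $o_q$ and radius $\rho_q$, and put
$$P_q(y)=|y-o_q|^2-\rho_q^2 .$$
If $q$ has one outgoing step $D_0$, then $o_q=q+D_0/2$. If $q$ is a fork with outgoing steps $D_0,D_1$, then
$$o_q=q+\frac{D_0+D_1}{2+2\langle D_0,D_1\rangle}=q+\tfrac12D_b+O(\eta^3)\qquad(b=0,1).\tag{8}$$
We also introduce a symbol $\circ$, regarded as the only in-neighbour of the start vertex. Put $C_\circ=\{0\}$ and $P_\circ(y)=|y+(0.4,0.4)|^2-0.32$. In all cases $P_q$ vanishes on $C_q$.

**Claim.** *Let $\gamma=\eta^6/8$.*

(a) *If $y$ is a track vertex outside $C_q$, then $P_q(y)\ge\gamma$.*

(b) *If $y\in C_q$, $D$ is the displacement of a register or rail move, and $y+D\notin C_q$, then $P_q(y+D)\ge\gamma$.*

*Proof.* For $q=\circ$, both statements follow because every nonzero lattice point has squared distance at least $0.52$ from $(-0.4,-0.4)$. Assume $q\ne\circ$.

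(a) Up to errors $O(c_0)$, the circle has a unit lattice segment as a diameter. All other lattice points are at distance at least $\sqrt5/2$ from the midpoint of that segment. So only a twin $y$ of a member of $C_q$ needs attention.

If that member were an out-neighbour of $q$, then $q$ would be the fork and $y\in C_q$. Hence $q$ and $y$ are twins. The step $D_0=(0,\pm1)$ out of $q$ points away from $y$, so
$$P_q(y)=|y-q|^2-\langle y-q,D_0\rangle\ge\eta^3/2 .$$

(b) If $|D|\ge1.3$, then $P_q(y+D)\ge|D|(|D|-2\rho_q)\ge0.3$. Otherwise $D$ is a step. Choose a step $D'$ with $y+D'\in C_q$. Then
$$P_q(y+D)=1-2\langle D,o_q-y\rangle=\tfrac12|D-D'|^2+O(\eta^3),$$
and the error term is absent unless $q$ is a fork. Since $D\ne D'$, this settles the case where $q$ is not a fork. It also settles the case $|D-D'|\ge\eta/4$.

In the remaining case $q$ is a fork, $y=q+D_b$ and $D=-D_{1-b}$. By (8), $D_0-D_1$ is orthogonal to $o_q-q$. Therefore $P_q(y+D)=|D_0-D_1|^2\ge\gamma$. ∎

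**Costs.** Let $\mu>0$ be a small number, fixed below. A point $j$ steps from the origin along the staircase of register $i$ costs $\mu Kw_ij$. A rail point costs $\mu$, except that the origin costs $0$. Write $\mu\Gamma$ for the total of these costs in a selection.

For a step $D$ of register $i$, put $\kappa(D)=Kw_i$ if it leads away from the origin and $\kappa(D)=-Kw_i$ otherwise. This depends only on the vector $D$. For rail steps put $\kappa(D)=0$. Then $\kappa(-D)=-\kappa(D)$, and a move by the step $D$ changes $\Gamma$ by $\kappa(D)$ up to an error of at most $1$.

Give each track edge the length $\kappa+3$. Every inc or dec contributes four register steps. By (P3), a simple directed cycle therefore has length at most $-4K+3K<0$. Let $U(q)$ be the greatest length of a walk starting at $q$, allowing the empty walk. It is computable by the Bellman–Ford algorithm, satisfies $0\le U\le K(KW+3)$, and obeys
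$$U(q)-U(q')\ge\kappa(q'-q)+3\qquad\text{for every edge }q\to q'.\tag{9}$$

Let $\ell_q$ be the affine function of least gradient such that
$$\ell_q(q)=U(q),\qquad \ell_q(q')=U(q')+1\ \text{ for each out-neighbour }q' .$$
It exists because $C_q$ is affinely independent, and its gradient is $O(K^2W/\eta^3)$. Let $\ell_\circ$ be the constant $U(0)+1$.

The last group has one item for each disc $q$, including $\circ$. Its vector and cost are defined by the identity
$$|y+v_q|^2+c_q=P_q(y)+\mu\ell_q(y)+A\qquad(y\in\mathbb R^2),$$
where the common constant $A$ makes $c_\circ=0$. A selection with disc $q$ and position $y$ then has energy
$$E=P_q(y)+\mu\big(\ell_q(y)+\Gamma\big)+A.\tag{10}$$

All positions have norm $O(n)$. We can therefore choose $\mu=(nW)^{-O(1)}\le\gamma/2$ with two properties. The middle term of (10) is always at most $\gamma/4$ in absolute value, and $\min(P_q+\mu\ell_q)$ is within $0.01$ of $\min P_q$ for every $q$. Since $\min P_\circ=-0.32$ and $\min P_q\ge-0.26$ otherwise, all discs other than $\circ$ cost at least $0.04$.

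Let $\sigma_0$ choose $\circ$ and the origin of every other group. Its vectors sum to $(0.4,0.4)$. For a suitable $B=(nW)^{O(1)}$ with $B\ge1/\mu$, the instance is $B$-bounded and $\sigma_0$ is initial.

**Following the program.** The execution determines a walk $y_0=0,y_1,\dots,y_H$ from start to stop along the track. Let $\tau_0$ choose the origin in each register and rail. Obtain $\tau_{j+1}$ from $\tau_j$ by letting the owner of $y_{j+1}-y_j$ make that step. Then $\tau_j$ has position $y_j$.

The register steps are available by (P1). The rails are long enough because $y_j$ and the sum of the register vectors both have norm $O(\Lambda)$. At a fork, the register's staircase offers the first step of the correct branch and not that of the other branch. Define
$$\mathcal L_{2j}=\{(\tau_j,q):q\text{ is an in-neighbour of }y_j\}\quad(0\le j\le H),$$
$$\mathcal L_{2j+1}=\{(\tau_j,y_j)\}\quad(0\le j<H),$$
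and put $T=2H$. The set $\mathcal L_T$ is a singleton and records the final register values, which gives Part 3.

All these selections have $P_q(y)=0$. Consider a move after which the position is not in the set $C_q$ of the chosen disc. By the Claim and (10), it raises $E$ by at least $\gamma/2\ge\mu$. The other moves are listed below, with energy changes given by (9) and (10). A move between twins is impossible, because their distance is less than $1$.

| From | Move | Change in $E$ | Result |
|---|---|---|---|
| $\mathcal L_{2j+1}$ | disc changes to an in-neighbour of $y_j$ | $+\mu$ | |
| $\mathcal L_{2j+1}$ | position steps to $y_{j+1}$ | $\le-\mu$ | $\mathcal L_{2j+2}$ |
| $\mathcal L_{2j}$, $j<H$ | disc changes to $y_j$ | $-\mu$ | $\mathcal L_{2j+1}$ |
| $\mathcal L_{2j}$ | disc changes to another in-neighbour of $y_j$ | $0$ | $\mathcal L_{2j}$ |
| $\mathcal L_{2j}$, $j>0$ | position steps back to $q$ | $\ge\mu$ | |

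Parts 1 and 2 follow from the table. All data are obtained by explicit arithmetic and square roots, which gives the claim about computation. ∎

### 5.3 Proof of Lemma 3

Write the cost of a switch with vector $\Delta$ as $c=-2\lambda-|\Delta|^2$. Define its *gain* as half the decrease in $E$ when it is flipped. At position $x$ the gain is
$$\lambda-\langle\Delta,x\rangle\ \text{ if the switch is off},\qquad \langle\Delta,x\rangle-\lambda-|\Delta|^2\ \text{ if it is on}.$$

**One level.** Take the vectors $d_1,\dots,d_5$, the offset $d_0=(-13,-2)$, and
$$(\lambda_1,\dots,\lambda_5)=(-3,\,25,\,-7,\,0,\,-35).$$
The table lists eight states, which we call *phases*, with their positions $\bar x$ and the five gains. The bold entry marks the flip that leads to the next row.

| Phase | On | $\bar x$ | 1 | 2 | 3 | 4 | 5 | $\langle d_4,\bar x\rangle$ |
|---|---|---|---|---|---|---|---|---|
| I | none | $(-13,-2)$ | **106** | 68 | 14 | −1 | 96 | 1 |
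| II | 1 | $(-4,-6)$ | −106 | **49** | 21 | −38 | 43 | 38 |
| III | 1,2 | $(-1,-4)$ | −87 | −49 | **10** | −27 | 2 | 27 |
| IV | 1,2,3 | $(0,0)$ | −94 | −38 | −10 | **0** | −35 | 0 |
| V | 1,2,3,4 | $(1,-7)$ | −57 | −49 | −37 | 0 | **5** | 50 |
| VI | all | $(10,0)$ | −4 | −8 | **0** | −40 | −5 | 10 |
| VII | 1,2,4,5 | $(9,-4)$ | **3** | −19 | 0 | −13 | −42 | 37 |
| VIII | 2,4,5 | $(0,0)$ | −3 | −38 | −7 | −50 | −95 | 0 |

**All levels.** Let $R$ be a large constant and put $z_j=\sum_{i=1}^jR^id_0$. The offset of the system is $z=z_r$. Switch $(j,h)$ has vector $R^jd_h$ and parameter $\lambda_{j,h}=R^{2j}\lambda_h$, with two corrections:
$$\lambda_{j,4}=1/j,\qquad \lambda_{j,3}=-7R^{2j}+R^j\langle d_3,z_{j-1}\rangle-1 .$$
Phases IV and VIII will be the binary digits $0$ and $1$. Start with all levels in phase IV.

*Case 1: every level is in phase IV or VIII.* Then $x=0$. The only positive gains are those of the switches $(j,4)$ at levels in phase IV, and they equal $1/j$. The lowest such level moves to phase V, with margin at least $1/r^2$.

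In the other cases some level $j$ is in a phase with $\bar x\ne0$, and all higher levels are in phase IV or VIII. Then $x=R^j(\bar x+O(1/R))$, whatever the states of the lower levels. We obtain three estimates.

- A switch at level $i\ge j$ has gain $R^{2i}(\text{table entry}+O(1/R))$.
- All gains above level $j$ are negative. The table leaves only switch $(i,4)$ in phase IV in doubt. Its gain is $1/i-R^i\langle d_4,x\rangle$, which is negative by the last column.
- A switch $(i,h)$ with $i<j$ has gain $\pm R^{i+j}(\langle d_h,\bar x\rangle+O(1/R))$, with the plus sign if it is on. In particular, its gain is $O(R^{2j-1})$.

*Case 2: level $j$ is in phase I, II, III, V or VII.* The bold entry exceeds zero and every other gain in its row by at least $3$. So level $j$ moves to the next phase.

*Case 3: level $j$ is in phase VI, and all lower switches that are on have $h\in\{2,4,5\}$.* Let $u$ be the sum of the vectors of these lower switches. Switch $(j,3)$ has gain exactly $1+R^j\langle d_3,u\rangle$. The other gains at level $j$ are negative. So are the gains of lower switches that are off, because every $d_h$ has positive first coordinate.

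Suppose some lower switch is on. Let $i<j$ be the highest level with such a switch, and let $I\subseteq\{2,4,5\}$ be the set of switches on at that level. Divide all gains by $R^{i+j}$ and ignore errors $O(1/R)$.

- Switch $(i,h)$ with $h\in I$ has gain $30$, $10$ or $90$ for $h=2,4,5$ respectively.
- Switch $(j,3)$ has gain $\sum_{h\in I}\langle d_3,d_h\rangle$, where the terms are $11$, $-27$ and $37$ respectively.
- Switches below level $i$ have gain $0$.

For every nonempty $I$, the largest gain of the first kind exceeds the gain of $(j,3)$ by at least $19$. Steepest descent therefore turns off a switch at level $i$. This continues until all lower switches are off. Then $(j,3)$ has gain $1$, all other gains are negative, and level $j$ moves to phase VII.

**Counting.** Suppose we are in Case 1 and $j$ is the lowest level in phase IV. It passes to V and then VI. All lower levels are then reset from VIII to I, and level $j$ passes to VII and then VIII. By Case 2, levels $j-1,\dots,1$ in turn pass from I to IV.

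This increments the binary counter and takes at least four flips. The total is at least $4(2^r-1)\ge2^r$. For large $R$, every margin in Cases 2 and 3 is at least $1$. ∎

### 5.4 Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$, and specify a row $\xi$ by its square. For a design put $t=\sum|\xi|^2$ and $u=\sum\xi^2$. The eigenvalues of $M$ are $(t\pm|u|)/2$, so
$$F_A=\frac{4t}{t^2-|u|^2},\qquad F_D=-\log\frac{t^2-|u|^2}4.\tag{11}$$
Both decrease in $t$ and increase in $|u|$.

Number the switches of Lemma 3 by $j=1,\dots,5r$. Let $B=nR^r$ and $\epsilon=B^{-C}$ with $C$ large. Put
$$\Delta'_j=\exp(\mathrm ij\sqrt\epsilon)\,\Delta_j,\qquad \omega_j=\mathrm i\,\Delta'_j/|\Delta_j|,\qquad u_*=\epsilon z-\sum_j\omega_j .$$
The unit vectors $\omega_j$ are pairwise at least $\sqrt\epsilon/2$ apart. The first coordinates of the five vectors $d_h/|d_h|$ sum to more than $2.9$, so $|u_*|\ge2$. The pool has three kinds of rows.

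- There are $q=k-5r\ge1$ *anchors*. One has square $qu_*$ and the others have square $-u_*$. Put $t_0=5r+(2q-1)|u_*|$.
- Switch $j$ has two rows, with squares
$$u_{j,0}=\omega_j,\qquad u_{j,1}=\Big(1-\frac{\theta\epsilon^2c_j}{2t_0}\Big)\frac{\omega_j+\epsilon\Delta'_j}{|\omega_j+\epsilon\Delta'_j|}.$$
- There are $n-k-5r\ge0$ *fillers* with square $1/2$.

The estimates below allow an error of $\epsilon^3$ in each entry. We may thus round and rescale to $O(\log B)$-bit integers.

Let $S(s)$ consist of the anchors and the rows with squares $u_{j,s_j}$. Since $\omega_j\perp\Delta'_j$, we have $u_{j,1}=\omega_j+\epsilon\Delta_j+O_B(\epsilon^{3/2})$. For the design $S(s)$ this gives
$$u=\epsilon x(s)+O_B(\epsilon^{3/2}),\qquad t=t_0-\frac{\theta\epsilon^2}{2t_0}\sum_jc_js_j+O_B(\epsilon^3).$$
Let $\alpha$ be the value of (11) at $t=t_0$, $u=0$. Substitution yields
$$F(S(s))=\alpha+\beta\big(E(s)+O_B(\sqrt\epsilon)\big),\tag{12}$$
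where $\beta=4\epsilon^2/t_0^3$ for $F_A$ and $\beta=\epsilon^2/t_0^2$ for $F_D$. In particular $F(S(s))=\alpha+O_B(\epsilon^2)$.

An exchange that removes an anchor or inserts a filler gives $t\le t_0-1/3$. An exchange between rows of different switches gives $t=t_0+O_B(\epsilon^2)$ and $|u|^2\ge\epsilon/5$. By (11), both kinds give $F\ge\alpha+\epsilon/B^{O(1)}$, so neither is improving.

Every improving exchange from $S(s)$ is therefore the flip of a switch. By (12) and the margin $1/r^2$ in Lemma 3, Fedorov's rule follows the steepest descent of that lemma, with a unique best exchange at each step. ∎

## References

Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186, 2021.

F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16, 1987.

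S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. arXiv:1612.01752, 2016.

J. Chau, A. Segers, M. Otava and S. Karanja. cvxoptdes: convex optimal experiment design in R. arXiv:2610.14288, 2026.

D. A. Cohen, M. C. Cooper, A. Kaznatcheev and M. Wallace. Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 48, 2020.

R. D. Cook and C. J. Nachtsheim. A comparison of algorithms for constructing exact D-optimal designs. *Technometrics*, 22, 1980.

E. D. Demaine, I. Grosof, J. Lynch and M. Rudoy. Computational complexity of motion planning of a robot through simple gadgets. In *Fun with Algorithms*, 2018.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

K. R. Gabriel and R. R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology*, 18, 1969.

L. C. Lau and H. Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51, 2022.

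V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. In *Conference on Learning Theory*, 2019.

B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2024.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47, 2022.

D. Papp. On the complexity of local search in unconstrained quadratic binary optimization. *SIAM Journal on Optimization*, 26, 2016.

L. Rohwedder, A. Safari and T. Vredeveld. A k-swap local search for makespan scheduling. arXiv:2401.05956, 2024.

A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20, 1991.

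A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

Y. Wang, A. W. Yu and A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. *Journal of Machine Learning Research*, 18, 2017. arXiv:1601.02068.
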